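\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\title{Recovering Almost All of a Population from Low-Order Marginals\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population recovery when only a few coordinates of each sample can be read.
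An unknown distribution is supported on at most $k$ strings in $\{0,1\}^n$.
The learner sees $\lfloor\log_2k\rfloor+1$ coordinates of its choice from each sample, the smallest number that identifies the distribution.
The published bounds for this kind of access are quasi-polynomial in $k$.
We give an algorithm that, for every fixed $\delta>0$, runs in time $\mathrm{poly}(n,k,1/\eps)$ and recovers the distribution to $\ell_1$ error $\eps$ outside an explicit set of at most $\delta k$ strings.
In particular, a population with probabilities $O(1/k)$ can be learned to any constant total variation error in polynomial time, whatever its strings are.
Polynomially many samples also suffice for constant error when arbitrary probabilities are assigned to the strings in random order.
The main tool is a determinant inequality: any $N$ strings have interpolating polynomials of logarithmic degree whose coefficient norms have geometric mean at most $\sqrt2N$.
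The results extend to correlated noise and to mixtures of rankings.
Whether the exceptional strings can also be recovered at polynomial cost remains open.
\end{abstract}

{\small\noindent\textbf{Keywords:} population recovery, method of moments, polynomial interpolation}

\section{Introduction}
\label{sec:intro}

A learner often has to describe a population after seeing only a small part of each member.
Three settings illustrate this:

\begin{itemize}[leftmargin=1.5em]
  \item \emph{Short surveys.}
        Each respondent belongs to one of $k$ unknown types, and a type fixes the answers to $n$ questions.
        Respondents are plentiful, but each will answer only a few questions.
  \item \emph{Heterogeneous preferences.}
        Each annotator holds one of $k$ unknown rankings and reports a few pairwise comparisons.
        The goal is to find the rankings and their frequencies \citep{mao2022}.
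  \item \emph{Corrupted records.}
        Records are released after some of their bits are erased or flipped \citep{dvir2012,wigderson2016}.
        If the noise is correlated across coordinates, we may know how to undo it only on small sets of coordinates.
\end{itemize}

In all three settings, the learner can estimate low-order marginals of a sparse distribution and little else.
Exact marginals of logarithmic order determine such a distribution.
Estimated marginals carry errors, however, and the known ways of inverting them amplify these errors by a super-polynomial factor.
How much of the population can be recovered from polynomially many samples?

Formally, fix $k\ge2$.
A \emph{population} is a distribution $\pi$ on $\{0,1\}^n$ supported on at most $k$ strings.
Neither the strings nor their probabilities are known.
To take a \emph{$t$-local sample}, the learner names a set $S$ of at most $t$ coordinates and receives $X_S$ for a fresh draw $X\sim\pi$.
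The choice of $S$ may depend on earlier samples.
Throughout the paper, logarithms are in base two and
\[
  t=\lfloor\log k\rfloor+1 .
\]
This is the threshold for identifiability.

\begin{proposition}[\citealp{kahle2010}; see also \citealp{mao2022}]
\label{prop:threshold}
The marginals on $t$ coordinates determine a population.
For $n\ge t$, the marginals on $t-1$ coordinates do not.
\end{proposition}

For the second statement, take the uniform distributions on the even and on the odd strings of length $t$, padded with zeros.
They have disjoint supports, probabilities at most $2/k$, and the same marginals on every $t-1$ coordinates.

The quantitative benchmark comes from the method of partial identification.

\begin{proposition}[\citealp{wigderson2016}]
\label{prop:wy}
Given $k$ strings that include the support of $\pi$, one can estimate all their probabilities to error $\eps$, with constant confidence, from $k^{O(\log k)}\mathrm{poly}(1/\eps)$ samples that are $O(\log k)$-local.
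\end{proposition}

\citet{wigderson2016} also show that their method has cost $k^{\Omega(\log\log k)}$ in the worst case.
For independent bit flips at a fixed rate, \citet{lovett2015} obtain cost $k^{O(\log\log k)}$ and \citet{de2016} obtain polynomial cost.
Both improvements compare an entire noisy sample with the candidate strings, and so they leave open whether low-order marginals suffice for polynomial recovery.
As far as we know, this was open even for constant error and populations whose probabilities are all $O(1/k)$.

\subsection{Our Contributions}

We show that polynomially many $t$-local samples recover all but any fixed fraction of the strings.
The theorem makes no assumption on the strings or on their probabilities.

\begin{theorem}[Recovering almost all strings]
\label{thm:main}
Let $0<\eps,\delta,\beta<1$.
Algorithm~\ref{alg:recover} takes
\[
  k^{O(\log(2/\delta))}\cdot\frac{n}{\eps^2}\log\frac{2n}{\beta}
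\]
$t$-local samples from a population $\pi$ and runs in time polynomial in this number.
It outputs a set $E$ of at most $\delta k$ strings and a nonnegative function $\widehat\pi$ that is supported on fewer than $2k$ strings and vanishes on $E$.
With probability at least $1-\beta$,
\[
  \sum_{x\notin E}|\widehat\pi(x)-\pi(x)|\le\eps .
\]
\end{theorem}

When the exceptional strings carry little probability, we learn the whole distribution.
The next theorem gives two such cases.
Here $\TV$ is total variation distance.

\begin{theorem}[Learning in total variation]
\label{thm:tv}
Let $0<\eps\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
  \item \emph{Balanced probabilities.}
        Suppose $\pi(x)\le B/k$ for every $x$.
        With probability at least $1-\beta$, one can find a distribution $\pi'$ with $\TV(\pi,\pi')\le\eps$ from
        \[
          k^{O(\log(B/\eps))}\,n\log(2n/\beta)
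        \]
        $t$-local samples, in time polynomial in this number.
  \item \emph{Exchangeable probabilities.}
        Fix any $k$ distinct strings, and draw their vector of probabilities from any exchangeable law.
        A learner that knows neither the strings nor the law can output $\pi'$ with $\E\,\TV(\pi,\pi')\le\eps$ from
        \[
          k^{O(\log(1/\eps))}\,n\log(2n)
        \]
        $t$-local samples.
\end{enumerate}
\end{theorem}

Part (a) answers the question for balanced populations at every constant error.
For $B\ge2$, reading $t-1$ coordinates per sample makes recovery impossible, and reading one more gives a polynomial-time algorithm.
Part (b) allows very unequal probabilities, but we do not claim an efficient algorithm for it.
The exponents grow as $\delta$ or $\eps$ decreases, so we do not obtain a polynomial bound for \emph{every} string of a worst-case population.

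The proofs rest on an interpolation theorem.
A polynomial \emph{isolates} $v$ in a set $C$ if it equals one at $v$ and zero on the rest of $C$.
If $\pi$ is supported on $C$, the expectation of this polynomial is $\pi(v)$.
Its \emph{weight} $\|p\|$, the sum of the absolute values of its coefficients, bounds how much it amplifies errors in the moments.

\begin{theorem}[Isolation at polynomial average cost]
\label{thm:isolation}
For every set $C\subseteq\{0,1\}^n$ of size $N\ge1$, there are polynomials $(p_v)_{v\in C}$ of degree at most $2\log N$ such that $p_v$ isolates $v$ in $C$ and
\[
  \Bigl(\prod_{v\in C}\|p_v\|\Bigr)^{1/N}\le\sqrt2\,N .
\]
In particular, more than half of them have weight at most $2N^2$.
Together they use at most $N^2$ monomials, and they can be computed in time $\mathrm{poly}(n,N)$.
\end{theorem}

To prove it, we choose $N$ monomials of low degree whose evaluation matrix $A$ on $C$ has determinant $\pm1$.
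This alone gives no useful bound on $A^{-1}$, since one small singular value can affect every string.
We therefore pass to pairwise products of these monomials.
For a function $f$ on $C$, their moments form the matrix $A\diag(f)A^\top$, and
\[
  \det\bigl(A\diag(f)A^\top\bigr)=\prod_{v\in C}f(v).
\]
The right side has one factor for each string.
Small moments thus force most values of $f$ to be small.
Averaging over a suitable Gaussian $f$ turns this into a statement about the strings that no longer depends on $f$.
Section~\ref{sec:isolation} gives the proof.

\subsubsection{Additional Results}

\paragraph{Finding every heavy string.}
For an arbitrary population, polynomially many $t$-local samples give a list of fewer than $2k$ strings that contains every string of non-negligible probability (Theorem~\ref{thm:list}).
This guarantee has no exceptional set.

\paragraph{Stability of the method of moments.}
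Every distribution on at most $2k$ strings that nearly matches the marginals of $\pi$ is close to $\pi$ outside a small set, and this set depends only on the support of $\pi$ (Theorem~\ref{thm:stability}).

\paragraph{Extensions.}
We apply the results to correlated bit flips, mixtures of rankings, and Fourier-sparse functions (Section~\ref{sec:extensions}).

\subsection{Related work}

\paragraph{Population recovery.}
\citet{dvir2012} introduce the problem, along with the strategy of growing candidate strings one coordinate at a time.
We follow this strategy but prune by a different rule, because our estimates may miss some candidates.
\citet{batman2013} study the task of listing the heavy strings.
Without a bound on the support, \citet{moitra2013} give a polynomial algorithm for independent erasures, and \citet{de2020} and \citet{polyanskiy2017} give nearly matching bounds for erasures and bit flips.
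Their estimators use all the observed coordinates of a sample.
If the probabilities are multiples of a known inverse polynomial, estimated marginals can be rounded to their exact values.
We allow arbitrary real probabilities.

\paragraph{Isolating polynomials and inclusion--exclusion.}
\citet{wigderson2016} place each string in a subcube of logarithmic codimension and recursively subtract the other strings in that subcube.
This gives weight $N^{O(\log N)}$ for every string.
\citet{lovett2015} obtain weight $N^{O(\log(2r))}$ when the strings lie within distance $r$ of the target.
Isolating the zero string amounts to finding an inclusion--exclusion formula for a set system whose Venn diagram has about $N$ regions.
\citet{goaoc2015} give quasi-polynomial formulas and construct systems that require weight $\Omega(N^{2-c})$ for any fixed $c>0$.
Thus the bound $\sqrt2N$ in Theorem~\ref{thm:isolation} cannot hold for each string separately.

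\paragraph{Moment matrices.}
Several of our ingredients are classical.
The monomials in Lemma~\ref{lem:basis} are the order-shattered sets of \citet{anstee2002}.
The factorization of a moment matrix and the use of its determinant are standard for mixtures on the line \citep{lindsay1989}.
Complex Gaussian averages are a standard way to bound products of linear forms \citep{arias1998}.
Testing candidates against the kernel of a second-moment matrix is the idea behind subspace methods in signal processing \citep{schmidt1986}.
What is new, to our knowledge, is the resulting bound on isolation weights for an arbitrary set of strings, and its consequences for learning.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
Write $[n]=\{1,\ldots,n\}$ and $x^S=\prod_{i\in S}x_i$.
For $f:\{0,1\}^n\to\R$, let $\|f\|_1=\sum_x|f(x)|$.
The \emph{marginal} of $f$ on $S$ is $f_S(z)=\sum_{x:\,x_S=z}f(x)$, and $f_{-i}$ is the marginal on all coordinates except $i$.
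A \emph{moment} of $\pi$ is a quantity $\E_\pi X^S$, and a \emph{subcube} is a set $\{x:x_S=z\}$.
In each case we call $|S|$ the \emph{order}.

\subsection{Polynomials and their weights}

We regard polynomials as functions on $\{0,1\}^n$ and write them in multilinear form $p=\sum_Sc_Sx^S$.
The weight is $\|p\|=\sum_S|c_S|$.
The triangle inequality gives the following facts.

\begin{fact}
\label{fact:weight}
We have $|p(x)|\le\|p\|$ for every $x\in\{0,1\}^n$, and $\|pq\|\le\|p\|\,\|q\|$.
If the moments that occur in $p$ are known to error $\eta$, then $\E_\pi p$ is known to error $\eta\|p\|$.
\end{fact}

\begin{example}[Isolation in three sets]
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
  \item \emph{A cube.}
        In $C=\{0,1\}^n$, the polynomial that isolates $v$ is unique.
        Its weight is $2^j$, where $j$ is the number of zeros of $v$.
        The geometric mean of the weights is $\sqrt{|C|}$, so a polynomial factor in Theorem~\ref{thm:isolation} is necessary.
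  \item \emph{A star.}
        In $C=\{0,e_1,\ldots,e_n\}$, the monomial $x_i$ isolates $e_i$.
        Isolating $0$ requires weight $n+1$.
  \item \emph{A superimposed code} \citep{kautz1964}.
        Index the coordinates by the $q^3$ polynomials of degree at most two over $\mathbb F_q$.
        Let $C$ contain the unit vectors and the indicators of the $q^2$ sets $\{a:a(y)=z\}$.
        Two distinct polynomials agree at no more than two points $y$.
        Hence a subcube of order less than $q/2$ that contains $e_a$ also contains one of the indicators.
\end{enumerate}
\end{example}

In the last example, almost no string is the only member of $C$ in a subcube of logarithmic order.
Theorem~\ref{thm:isolation} therefore needs cancellation between subcubes, even for a typical string.

\subsection{An entropy inequality}

An \emph{edge} is an unordered pair of strings that differ in one coordinate.
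We use a weighted form of the edge-isoperimetric inequality.
Its proof combines the inequality of \citet{han1978} with the bound $h_2(u)\ge2\min\{u,1-u\}$ on the binary entropy, a combination that \citet{hu2026} also use to control prediction error.

\begin{lemma}[Edges of a sparse function]
\label{lem:edges}
If $f:\{0,1\}^m\to\R$ has at most $s\ge1$ nonzero values, then
\[
  \sum_{\text{edges }\{x,y\}}2\min\{|f(x)|,|f(y)|\}\le\|f\|_1\log s .
\]
\end{lemma}

\begin{proof}
We may assume $\|f\|_1=1$.
Let $X$ have law $|f|$.
By the bound on $h_2$, the edges in direction $i$ contribute at most $H(X_i\mid X_{-i})\le H(X_i\mid X_1,\ldots,X_{i-1})$.
These terms sum to $H(X)\le\log s$.
\end{proof}

\section{A low-weight polynomial for most strings}
\label{sec:isolation}

We first prove Theorem~\ref{thm:isolation}, and then apply it repeatedly to shrink the exceptional set.

\subsection{A basis with determinant one}

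\begin{lemma}[Integer interpolation basis]
\label{lem:basis}
For every $C\subseteq\{0,1\}^n$ of size $N\ge1$, one can compute in polynomial time a family $\Scal(C)$ of $N$ subsets of $[n]$, each of size at most $\log N$, such that the matrix
\[
  A=(v^S)_{S\in\Scal(C),\,v\in C}
\]
has determinant $\pm1$.
\end{lemma}

\begin{proof}
We construct $\Scal(C)$ by induction on $n$, so that every integer-valued function on $C$ is an integer combination of the monomials $x^S$, $S\in\Scal(C)$.
The square integer matrix $A$ then has an integer inverse, and its determinant is $\pm1$.

The empty set of strings receives the empty family.
For $n=0$ and $N=1$, take $\Scal(C)=\{\emptyset\}$.
For $n\ge1$, let $C'$ be the projection of $C$ to the first $n-1$ coordinates, and let $C''$ consist of those $y\in C'$ for which both $(y,0)$ and $(y,1)$ lie in $C$.
Set
\[
  \Scal(C)=\Scal(C')\cup\{S\cup\{n\}:S\in\Scal(C'')\}.
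\]
This family has $|C'|+|C''|=N$ members.
Each has size at most $\log N$, because $|C'|\le N$ and $|C''|\le N/2$.

Let $g$ be integer-valued on $C$.
Choose an integer combination $q$ of the monomials of $\Scal(C'')$ with $q(y)=g(y,1)-g(y,0)$ on $C''$.
On $C$, the function $g-x_nq$ is integer-valued and depends only on the first $n-1$ coordinates.
It is therefore an integer combination of the monomials of $\Scal(C')$.

At each depth of the recursion, the sets being processed have total size $N$.
This gives the time bound.
\end{proof}

\subsection{Squaring the basis}

The next lemma uses nothing about $A$ except its determinant.

\begin{lemma}[Determinant inequality]
\label{lem:determinant}
Let $A$ be a real $N\times N$ matrix with $|\det A|=1$, and define $G_{uv}=((A^\top A)_{uv})^2$.
Then $G$ is positive definite and
\[
  \prod_{v}(G^{-1})_{vv}\le2^N .
\]
\end{lemma}

\begin{proof}
Let $a_v$ be the columns of $A$.
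For $f\in\mathbb C^N$, put $M(f)=A\diag(f)A^\top=\sum_vf_va_va_v^\top$.
Its Frobenius norm satisfies
\begin{equation}
\label{eq:frobenius}
  \|M(f)\|_F^2=\sum_{u,v}\overline{f_u}f_v\langle a_u,a_v\rangle^2=f^*Gf .
\end{equation}
Since $A$ is invertible, $M(f)\ne0$ whenever $f\ne0$.
Hence $G$ is positive definite.

We also have $\det M(f)=\prod_vf_v$.
The inequality of arithmetic and geometric means, applied to the squared singular values of $M(f)$, gives
\begin{equation}
\label{eq:amgm}
  \frac1N\sum_v\ln|f_v|^2\le\ln\frac{f^*Gf}{N}.
\end{equation}

Now take $f=G^{-1/2}\xi$, where $\xi$ has independent standard complex Gaussian coordinates with $\E|\xi_v|^2=1$.
Then $f^*Gf=\|\xi\|_2^2$ has mean $N$.
By Jensen's inequality, the right side of \eqref{eq:amgm} has expectation at most zero.
Each $|f_v|^2$ is exponentially distributed with mean $(G^{-1})_{vv}$, so
\[
  \E\ln|f_v|^2=\ln(G^{-1})_{vv}-\gamma,
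\]
where $\gamma=0.577\ldots$ is Euler's constant.
Taking expectations in \eqref{eq:amgm} gives $\frac1N\sum_v\ln(G^{-1})_{vv}\le\gamma<\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolation}]
Take $\Scal=\Scal(C)$ and $A$ from Lemma~\ref{lem:basis}, and define $G$ and $M$ as above.
Let $g_v$ be the column of $G^{-1}$ indexed by $v$, and set
\[
  p_v(x)=\sum_{u\in C}(G^{-1})_{vu}\Bigl(\sum_{S\in\Scal}u^Sx^S\Bigr)^2
        =\sum_{S,T\in\Scal}M(g_v)_{S,T}\,x^{S\cup T}.
\]
For $w\in C$, the first expression gives $p_v(w)=(G^{-1}G)_{vw}$, so $p_v$ isolates $v$.
The second expression gives the bounds on the degree and on the number of monomials.
Computing the coefficients requires only the inverse of an $N\times N$ integer matrix with entries at most $N^2$.

By Cauchy--Schwarz and \eqref{eq:frobenius},
\[
  \|p_v\|\le N\|M(g_v)\|_F=N\sqrt{g_v^\top Gg_v}=N\sqrt{(G^{-1})_{vv}} .
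\]
Lemma~\ref{lem:determinant} now gives $\prod_v\|p_v\|\le(\sqrt2N)^N$.

Finally, every weight is at least $p_v(v)=1$.
If at least $N/2$ weights exceeded $2N^2$, the product of all the weights would exceed $(\sqrt2N)^N$.
\end{proof}

\subsection{Shrinking the exceptional set}

Once a string is isolated, we can subtract its contribution and continue with the others.
Each round halves the number of remaining strings and multiplies the weight by a polynomial.

\begin{corollary}[Repeated isolation]
\label{cor:peeling}
Let $C\subseteq\{0,1\}^n$ have size $N\ge1$, and let $r\ge1$ be an integer.
In polynomial time one can find $E\subseteq C$ with $|E|\le2^{-r}N$ and, for each $v\in C\setminus E$, a polynomial $q_v$ that isolates $v$ in $C$.
These polynomials have degree at most $2\log N$ and weight at most $(2N^3)^r$, and together they use at most $2N^2$ monomials.
\end{corollary}

\begin{proof}
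Set $C_1=C$.
In round $j$, apply Theorem~\ref{thm:isolation} to $C_j$, and obtain $C_{j+1}$ by removing the strings with $\|p_v\|\le2N^2$.
Then $|C_{j+1}|\le|C_j|/2$.
Stop after $r$ rounds or when no string remains, and let $E$ be the remaining set.

For a string $v$ removed in round $j$, define
\[
  q_v=p_v-\sum_{u\in C\setminus C_j}p_v(u)\,q_u .
\]
By induction, $q_v$ isolates $v$ in all of $C$.
Since $|p_v(u)|\le2N^2$,
\[
  \|q_v\|\le2N^2\bigl(1+(N-1)(2N^3)^{j-1}\bigr)\le(2N^3)^j .
\]
The number of monomials is at most $\sum_j|C_j|^2\le2N^2$.
\end{proof}

\section{Reading the fewest coordinates}
\label{sec:lifting}

Our algorithm will need moments of order up to $4\log(2k)$, but a sample reveals only $t$ coordinates.
We close this gap at polynomial cost.
The following proposition is a stable form of the first part of Proposition~\ref{prop:threshold}.
It restricts only the negative values of $f$, which will let us use linear programming.

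\begin{proposition}[Stable extension of marginals]
\label{prop:lifting}
Let $m\ge t$, and let $f:\{0,1\}^m\to\R$ be negative at no more than $k$ points.
Then
\[
  \|f\|_1\le2^{5m+3}\max_{|S|=t}\|f_S\|_1 .
\]
\end{proposition}

\begin{proof}
Every marginal of $f$ is also negative at no more than $k$ points.
We delete coordinates one at a time.
Suppose that the current marginal $g$ has $j\ge t+1$ coordinates, and put $a=\max_i\|g_{-i}\|_1$.
We give two bounds on $\|g\|_1$ in terms of $a$.

First, write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$ and $\widehat g(T)=\sum_xg(x)\chi_T(x)$, so that $g=2^{-j}\sum_T\widehat g(T)\chi_T$.
For $T\ne[j]$, we have $|\widehat g(T)|\le a$.
Thus $g=g_0+\lambda\chi_{[j]}$, where $|g_0|\le a$ everywhere.
Each parity class has $2^{j-1}\ge2^t>k$ points, so each contains a point where $g\ge0$.
It follows that $|\lambda|\le a$, and hence
\begin{equation}
\label{eq:crude}
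  \|g\|_1\le2^{j+1}a .
\end{equation}

Second, suppose $j\ge t+4$.
We have
\begin{equation}
\label{eq:loss}
  \sum_{i=1}^j\bigl(\|g\|_1-\|g_{-i}\|_1\bigr)
  =\sum_{\text{edges }\{x,y\}}\bigl(|g(x)|+|g(y)|-|g(x)+g(y)|\bigr).
\end{equation}
An edge contributes at most $2\min\{|g(x)|,|g(y)|\}$, and it contributes nothing unless $g$ is negative at one of its endpoints.

Let $Z$ consist of the negative points and the points with more than $j/4$ negative neighbors.
The negative points meet at most $jk$ edges, so $|Z|\le5k<2^{t+3}$.
Apply Lemma~\ref{lem:edges} to $g$ with its values outside $Z$ set to zero.
The edges inside $Z$ contribute at most $(t+3)\sum_{x\in Z}|g(x)|$.
Every other contributing edge joins a negative point to some $y\notin Z$, and each such $y$ meets at most $j/4$ of them.
These edges contribute at most $(j/2)\sum_{y\notin Z}|g(y)|$.

Both $t+3$ and $j/2$ are at most $(j+t+3)/2$.
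Therefore \eqref{eq:loss} gives $j(\|g\|_1-a)\le\frac{j+t+3}{2}\|g\|_1$, that is,
\begin{equation}
\label{eq:fine}
  \|g\|_1\le\frac{2j}{j-t-3}\,a .
\end{equation}

At each step, delete a coordinate that attains $a$.
Use \eqref{eq:fine} while $j\ge t+4$.
If there are such steps, their factors multiply to $2^{m-t-3}\binom m{t+3}\le4^m$.
At most three steps remain, and by \eqref{eq:crude} each costs at most $2^{m+1}$.
\end{proof}

\begin{corollary}[Estimating a moment]
\label{cor:moment}
For a population $\pi$ and $0<\eta,\beta<1$, any moment of order $m$ can be estimated to error $\eta$, with probability at least $1-\beta$, from $2^{O(m)}\eta^{-2}\log(2/\beta)$ $t$-local samples.
The running time is polynomial in this number.
\end{corollary}

\begin{proof}
Let the moment be $\E_\pi X^U$.
If $m\le t$, use its empirical mean.
Otherwise, put $\eta'=2^{-6m-4}\eta$, and estimate every entry of every marginal $\pi_S$, $S\subseteq U$, $|S|=t$, to error $\eta'$.
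There are at most $3^m$ entries, so Hoeffding's inequality gives the sample bound.

Use linear programming to find a distribution $\pi'$ on $\{0,1\}^U$ that matches these estimates to error $\eta'$.
The program has $2^m$ variables, and $\pi_U$ is feasible.
The function $f=\pi'-\pi_U$ is negative at no more than $k$ points, and $\|f_S\|_1\le2^{t+1}\eta'$ whenever $|S|=t$.
Proposition~\ref{prop:lifting} gives $\|f\|_1\le\eta$.
Return $\E_{\pi'}X^U$.
\end{proof}

\section{Learning populations from local samples}
\label{sec:learning}

The interpolation results need a short list of candidate strings.
We first construct such a list and then estimate the probabilities of its members.

\subsection{Finding the heavy strings}

The next lemma discards one candidate from any sufficiently long list.
The list need not contain the support of $\pi$.
This is important because strings of small probability that were discarded earlier still appear in the samples.

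\begin{lemma}[Discarding a candidate]
\label{lem:discard}
Let $\pi$ be a population, and let $C$ be any set of $2k$ strings.
One can compute a list of at most $16k^4$ moments, of order at most $4\log(2k)$, with the following property.
Given their values to error $\eta>0$, one can find in polynomial time a string $v\in C$ with $\pi(v)\le500k^6\eta$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:isolation}, there is a set $V\subseteq C$ of size $k+1$ whose isolating polynomials $p_v$ have weight at most $8k^2$.
Consider the matrix
\[
  \Gamma=(\E_\pi\,p_up_v)_{u,v\in V}.
\]
Its entries involve at most $(2k)^4$ moments of the stated order.
It is a sum of at most $k$ positive semidefinite matrices of rank at most one, one for each string in the support of $\pi$.
Hence it is singular.
Keeping only the strings of $V$ in this sum gives, for every $z\in\R^V$,
\begin{equation}
\label{eq:positive}
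  z^\top\Gamma z\ge\sum_{v\in V}\pi(v)z_v^2 .
\end{equation}

By Fact~\ref{fact:weight}, the estimated moments give a symmetric matrix $\widehat\Gamma$ within $\zeta=64k^4(k+1)\eta$ of $\Gamma$ in operator norm.
Thus $\widehat\Gamma-2\zeta I$ is not positive semidefinite, and symmetric Gaussian elimination finds $z$ with $z^\top\widehat\Gamma z<2\zeta\|z\|_2^2$.
Then $z^\top\Gamma z\le3\zeta\|z\|_2^2$.
Return a string $v$ that maximizes $|z_v|$.
By \eqref{eq:positive} and $k\ge2$,
\[
  \pi(v)\le3(k+1)\zeta=192k^4(k+1)^2\eta\le500k^6\eta .\qedhere
\]
\end{proof}

\begin{theorem}[Listing all heavy strings]
\label{thm:list}
Let $0<\tau,\beta<1$.
From $k^{O(1)}n\tau^{-2}\log(2n/\beta)$ $t$-local samples, and in time polynomial in this number, one can compute a nonempty set $\Lambda$ of fewer than $2k$ strings.
With probability at least $1-\beta$, it contains every $x$ with $\pi(x)>\tau$.
In that case, the strings outside $\Lambda$ have total probability at most $k\tau$.
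\end{theorem}

\begin{proof}
Start with the list that contains the empty string.
At stage $j=1,\ldots,n$, replace each candidate by its two extensions of length $j$.
While at least $2k$ candidates remain, apply Lemma~\ref{lem:discard} to any $2k$ of them and to the population $\pi_{[j]}$, with $\eta=\tau/(500k^6)$.
Discard the string that it returns.
If $\pi(x)>\tau$, then every prefix of $x$ has probability greater than $\tau$, so none of its prefixes is discarded.

There are at most $2k$ discards per stage, and hence at most $32nk^5$ moments to estimate.
Estimate each from fresh samples by Corollary~\ref{cor:moment}, with failure probability $\beta/(32nk^5)$.
These moments have order $O(\log k)$, which gives the sample and time bounds.
If a failed estimate prevents a step from being completed, output any one string.
\end{proof}

\subsection{Estimating the probabilities}

\begin{algorithm2e}[htbp]
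  \caption{\textsc{Recover}$(k,\eps,\delta,\beta)$}
  \label{alg:recover}
  \LinesNumbered
  \DontPrintSemicolon
  $r\gets\lceil\log(2/\delta)\rceil$, \quad $W\gets(16k^3)^r$, \quad $\tau\gets\eps/(5k^2W)$\;
  $\Lambda\gets$ the list of Theorem~\ref{thm:list}, with parameters $\tau$ and $\beta/2$\;
  $E,(q_v)_{v\in\Lambda\setminus E}\gets$ the output of Corollary~\ref{cor:peeling} for $\Lambda$ and $r$\;
  Estimate all moments in the $q_v$ to error $\tau$, with total failure probability $\beta/2$\;
  $\widehat\pi(v)\gets$ the positive part of the estimate of $\E_\pi q_v$ for $v\in\Lambda\setminus E$, and $0$ elsewhere\;
  \Return{$(E,\widehat\pi)$}\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|\Lambda|<2k$, we have $|E|\le\delta k$ and $\|q_v\|\le W$.
Suppose that the list and all the estimates are accurate, which holds with probability at least $1-\beta$.

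For $v\in\Lambda\setminus E$, the polynomial $q_v$ isolates $v$ in $\Lambda$ and is bounded by $W$ in absolute value elsewhere.
Hence $|\E_\pi q_v-\pi(v)|\le Wk\tau$.
Estimating its expectation adds an error of at most $W\tau$, and taking the positive part cannot increase the error.
Therefore
\[
  \sum_{x\notin E}|\widehat\pi(x)-\pi(x)|\le2k\cdot W(k+1)\tau+k\tau\le5k^2W\tau=\eps .
\]
The polynomials $q_v$ use at most $8k^2$ moments, of order at most $2\log(2k)$.
Since $1/\tau=k^{O(r)}/\eps$, Theorem~\ref{thm:list} and Corollary~\ref{cor:moment} give the stated cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}(a)]
Run Algorithm~\ref{alg:recover} with error $\eps/2$ and $\delta=\eps/(2B)$.
Then $\pi(E)\le B\delta=\eps/2$, so $\|\widehat\pi-\pi\|_1\le\eps$.
Rescaling $\widehat\pi$ to a distribution $\pi'$ changes it by $|1-\|\widehat\pi\|_1|\le\eps$ in $\ell_1$.
Thus $\TV(\pi,\pi')\le\eps$.
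\end{proof}

\subsection{An exceptional set determined by the support}

The set $E$ in Algorithm~\ref{alg:recover} can depend on the probabilities, through the list $\Lambda$.
For exchangeable probabilities, we need an exceptional set that is fixed before they are drawn.

\begin{theorem}[Stability of the method of moments]
\label{thm:stability}
For every nonempty $C\subseteq\{0,1\}^n$ with $|C|\le k$ and every $0<\delta<1$, there is a set $E$ of at most $\delta k$ strings with the following property.
If $\pi$ is a distribution on $C$ and $\pi'$ is any distribution on at most $2k$ strings, then
\[
  \sum_{x\notin E}|\pi(x)-\pi'(x)|\le k^{O(\log(2/\delta))}\max_{|S|\le t}\|\pi_S-\pi'_S\|_1 .
\]
\end{theorem}

\begin{proof}
Call a string $x\notin C$ \emph{hidden} if no polynomial of degree at most $2\log(2k)$ and weight at most $8k^2$ isolates it in $C\cup\{x\}$.
There are fewer than $|C|$ hidden strings.
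Otherwise, apply Theorem~\ref{thm:isolation} to $C$ together with $|C|$ hidden strings.
More than half of these strings are isolated within the stated degree and weight, so one of the hidden strings is, a contradiction.

Let $\overline C$ consist of $C$ and all hidden strings, so that $|\overline C|<2k$.
Apply Corollary~\ref{cor:peeling} to $\overline C$ with $r=\lceil\log(2/\delta)\rceil$.
This gives a set $E$ of size at most $\delta k$ that depends only on $C$ and $\delta$.
It also gives polynomials $q_v$ of weight at most $W=(16k^3)^r$.

Put $\eta=8(2k)^{20}\max_{|S|\le t}\|\pi_S-\pi'_S\|_1$.
By Proposition~\ref{prop:lifting}, applied to marginals of $\pi'-\pi$, all moments of $\pi$ and $\pi'$ of order at most $4\log(2k)$ agree to error $\eta$.

If $x\notin\overline C$, take a polynomial $p$ that shows that $x$ is not hidden.
Since $\E_\pi p^2=0$,
\[
  \pi'(x)\le\E_{\pi'}p^2\le64k^4\eta .
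\]
Thus $\pi'$ has mass at most $128k^5\eta$ outside $\overline C$.
For $v\in\overline C\setminus E$, comparing the two expectations of $q_v$ now gives
\[
  |\pi(v)-\pi'(v)|\le W\eta+128k^5W\eta .
\]
Sum this bound over fewer than $2k$ strings and add the mass outside $\overline C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}(b)]
Compute $\Lambda$ by Theorem~\ref{thm:list}, for a value $\tau$ chosen below.
Let $\pi^\circ$ be obtained from $\pi$ by moving all its mass outside $\Lambda$ to one member of $\Lambda$.
Then $|\pi^\circ(Q)-\pi(Q)|\le k\tau$ for every set $Q$.

We next fit all marginals of order at most $t$ by means of a barycentric spanner \citep{awerbuch2008}.
Regard the indicators of the subcubes of order at most $t$ as vectors in $\R^\Lambda$.
Among them, choose a basis $Q_1,\ldots,Q_s$ of their span with maximum volume.
Here $s<2k$.
By Cramer's rule, every other indicator is a combination of this basis with coefficients in $[-1,1]$.

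Estimate each $\pi(Q_i)$ to error $\tau$.
Output a distribution $\pi'$ on $\Lambda$ that matches the estimates to error $2k\tau$.
Such a distribution exists, because $\pi^\circ$ qualifies.
Then $|\pi'(Q_i)-\pi^\circ(Q_i)|\le4k\tau$, so every subcube $Q$ of order at most $t$ satisfies
\[
  |\pi'(Q)-\pi(Q)|\le8k^2\tau+k\tau\le9k^2\tau .
\]
Since $2^t\le2k$, we obtain $\|\pi_S-\pi'_S\|_1\le18k^3\tau$ whenever $|S|\le t$.

Apply Theorem~\ref{thm:stability} to the $k$ given strings, with $\delta=\eps/3$.
Choosing $\tau=k^{-c\log(1/\eps)}$ for a large absolute constant $c$ gives
\[
  \TV(\pi,\pi')=\sum_x\max\{\pi(x)-\pi'(x),0\}\le\pi(E)+\eps/3 .
\]
The set $E$ does not depend on the probabilities, so exchangeability gives $\E\,\pi(E)\le|E|/k\le\eps/3$.
Allowing total failure probability $\eps/3$ for the list and the estimates completes the proof.
\end{proof}

\section{Extensions and implications}
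\label{sec:extensions}

Our learners use samples only to estimate entries of marginals of order at most $t$.
They therefore apply to any observation model that supplies such estimates.

\paragraph{Correlated bit flips.}
Suppose we observe $Y=X\oplus Z$, where $X\sim\pi$ and the noise $Z$ is independent of $X$.
Assume that the numbers $b_T=\E\chi_T(Z)$ are known for $|T|\le t$, and that they satisfy $|b_T|\ge b>0$.
The coordinates of $Z$ may otherwise be arbitrarily dependent.
For $|S|\le t$, the quantity
\[
  2^{-|S|}\sum_{T\subseteq S}\chi_T(z)\,\chi_T(Y)/b_T
\]
is an unbiased estimator of $\pi_S(z)$, and its absolute value is at most $1/b$.
Hence Theorems~\ref{thm:main}, \ref{thm:tv} and~\ref{thm:list} hold with the sample sizes multiplied by $O(b^{-2})$.
This factor is polynomial in $k$ whenever $|b_T|\ge\mu^{|T|}$ for a constant $\mu>0$.

\paragraph{Mixtures of rankings.}
Encode a ranking of $m$ items by its $\binom m2$ pairwise comparisons.
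A $t$-local sample is then a set of $t$ comparisons answered by one annotator.
\citet{mao2022} identify a mixture of $k$ rankings from the exact laws of such groups of answers.
Theorem~\ref{thm:tv}(a) shows that polynomially many annotators suffice to learn a balanced mixture to any constant error.

\paragraph{Fourier-sparse functions.}
Let $f$ have at most $k$ nonzero values of either sign, and let $\eta=\max_{|T|\le t}|\widehat f(T)|$.
Fourier inversion gives $\|f_S\|_1\le2^t\eta$ for $|S|\le t$.
Applying Proposition~\ref{prop:lifting}, and then Corollary~\ref{cor:peeling} with $r=\lceil\log(2k/j)\rceil$, shows that the $j$th largest value of $|f|$ is at most $k^{O(\log(2k/j))}\eta$.
In other words, a sum of $k$ characters that is very small on a Hamming ball of radius $t$ can have only a few large coefficients.

\section{Discussion}

Low-order marginals determine most of a population stably, for every choice of strings.
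An integer basis keeps a determinant away from zero, and taking products of basis monomials turns this one bound into bounds for most of the individual strings.
This gives polynomial recovery of balanced populations with the fewest possible coordinates per sample.

The determinant controls an average over the strings, and it is too weak to give a polynomial bound for the worst one.
Running Corollary~\ref{cor:peeling} until no string remains gives only the weight $N^{O(\log N)}$ of \citet{wigderson2016}.

\begin{question}
Does every string in every set of $N$ strings have an isolating polynomial of degree $O(\log N)$ and weight $N^{O(1)}$?
\end{question}

A positive answer would give polynomial sample complexity without an exceptional set.
It would also give inclusion--exclusion formulas of polynomial weight for all set systems, in the setting of \citet{goaoc2015}.
Two smaller questions also remain.
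The best bound on the geometric mean in Theorem~\ref{thm:isolation} lies between $\sqrt N$ and $\sqrt2N$ when $N$ is a power of two, and we do not know its order.
We also do not know whether the guarantee for exchangeable probabilities can be achieved in polynomial time.

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI system.

\end{document}
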